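# Two Samples per State: A Sharp Threshold for Canonical Bayesian Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical forms make a linear system identifiable, but high-order systems can still be exponentially hard to learn from noisy data. We determine how much data a typical system needs. We consider single-input single-output systems of known order $n\to\infty$ that start at rest, have no process noise, and are driven by white noise. The prior is uniform on stable denominators and standard Gaussian on numerators. We prove an all-or-nothing transition at trajectory length $T=2n$. For $T\ge(2+\varepsilon)n$, the posterior recovers the frequency response at a typical frequency to within the order of the noise level $\sigma$. If also $\sigma\le n^{1/2-c}$, it locates all but $o(n)$ poles to within $o(1/n)$. For $T\le(2-\varepsilon)n$, no estimator locates a positive fraction of the poles to that accuracy, even without noise. When $T\ge(2+\varepsilon)n$ and $T/\sigma^2$ exceeds a sufficiently large power of $n$, we prove a Bernstein–von Mises theorem for all $2n$ parameters, with a Gaussian limit computable in polynomial time. In contrast, poles drawn independently and uniformly from the disk cannot be resolved even when $T/\sigma^2=e^{\sqrt n}$.

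## 1. Introduction

A linear time-invariant (LTI) system with one input, one output and $n$ states is described by

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+\sigma v_t,\qquad x_0=0,\tag{1.1}$$

where $u_t$ is a known input and $v_t$ is measurement noise. Without noise, a minimal system is determined up to a change of state basis by $2n$ terms of its impulse response [9]. We ask what remains of this count when the data are noisy and $n$ is large.

The available evidence is discouraging. Finite-sample guarantees for recovering a realization depend on its smallest Hankel singular value or on related condition numbers [1, 14, 16]. Guarantees for gradient descent restrict the phase of the characteristic polynomial [8]. Some restriction is unavoidable. There are systems that need exponentially many samples [21], and for real poles the Cramér–Rao bound grows superpolynomially in $n$ [20]. These results leave open whether hard systems are the rule or the exception.

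The Bayesian formulation of Bryutkin, Levine, Urteaga and Marzouk [3] makes this question precise. They work in the controller canonical form, which has $2n$ parameters when there is no feedthrough. Their default prior is uniform on stable characteristic polynomials, with Gaussian numerator coefficients. They also propose priors with independent eigenvalues. For fixed $n$ they obtain a Bernstein–von Mises (BvM) theorem. They observe good performance on short trajectories, and name finite-sample theory and high dimension as open directions.

We show that under this default prior, $2n$ is the exact threshold for identification in noise. To our knowledge, no sharp threshold was previously known for a typical stable system of growing order.

The closest thresholds come from neighboring problems. Donoho [6] and Moitra [12] treat undamped exponentials under lattice or separation assumptions. Vlačić, Aubel and Bölcskei [23] give a density criterion for time-varying systems with separated delay-Doppler shifts. Wu and Verdú [24] show that counting degrees of freedom gives the threshold for stable compressed sensing, where the measurements are linear. The zero-one law of [2] concerns noise-free identifiability. Here the poles are damped, no separation is imposed, and the data depend nonlinearly on the unknowns. We borrow the term "all-or-nothing" from [15].

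### 1.1. Contributions and outline

All results concern the model (1.1) with white Gaussian input and noise, as specified in Section 2.

- **A sharp threshold.** Under the default prior and for $\sigma\le n^{1/2-c}$, the recoverable fraction of frequencies and of poles jumps from zero to one at $T=2n$ (Theorem 4.1).
- **A BvM theorem with dimension proportional to sample size.** Under the same prior, the posterior is asymptotically Gaussian when $T\ge(2+\varepsilon)n$ and $T/\sigma^2\ge n^{C_\varepsilon}$. The Gaussian is obtained from two linear least-squares problems (Theorem 5.2).
- **A separation between priors.** Under the polar eigenvalue prior of [3], only $o(n)$ poles can be resolved when $T/\sigma^2\le e^{\sqrt n}$ (Proposition 4.4).

Section 3 describes the prior in high dimension, Sections 4 and 5 state the main results, and Section 6 discusses limitations. Proofs are in the appendices.

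## 2. Bayesian inference in controller form

**Notation and conventions.** We identify a sequence with its generating function. For $f=\sum f_kz^k$, let $[f]_T=\sum_{k<T}f_kz^k$, and let $\|f\|$ and $\|f\|_1$ be the $\ell^2$ and $\ell^1$ norms of the coefficients. The mean of a function over $|z|=r$ is $\langle\cdot\rangle_r$, and $\langle\cdot\rangle=\langle\cdot\rangle_1$. The point $\zeta$ is uniform on the unit circle and independent of everything else. Differential and discrete entropy are $h$ and $H$. Constants $C$ may change from line to line and are absolute unless stated otherwise. Limits are taken as $n\to\infty$, and $T$ and $\sigma$ may depend on $n$.

Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be the poles, that is, the eigenvalues of $A$. The parameter $\theta\in\mathbb R^{2n}$ of the controller form consists of the free coefficients of

$$a(z)=1+a_1z+\dots+a_nz^n=\prod_i(1-\lambda_iz),\qquad b(z)=b_0+\dots+b_{n-1}z^{n-1}.$$

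Then $G=b/a=\sum_kg_kz^k$, where $g_k=CA^kB$ are the Markov parameters. The reversed polynomials are $a^*(z)=z^na(1/z)$ and $b^*(z)=z^{n-1}b(1/z)$. With $u=(u_0,\dots,u_{T-1})$, $y=(y_1,\dots,y_T)$ and $v=(v_1,\dots,v_T)$, the model is

$$y=[Gu]_T+\sigma v.$$

Let $\mathcal S_n\subset\mathbb R^n$ be the set of $a$ with all $|\lambda_i|<1$, and let $V_n$ be its volume.

**Assumption 2.1 (Default prior and white input).** The denominator $a$ is uniform on $\mathcal S_n$. The entries of $b$, $u$ and $v$ are independent $\mathcal N(0,1)$ variables, independent of $a$. The order $n$ and the noise level $\sigma>0$ are known.

Unless stated otherwise, a prime marks a draw $\theta'$ from the posterior given $(u,y)$. By Bayes' rule,

$$(\theta',u,y)\ \text{ has the same law as }\ (\theta,u,y).\tag{2.1}$$

**Definition 2.2 (Recovered fractions).** An estimator is a possibly randomized function of the data that returns a function $\hat G$ on the circle and a list $\hat\Lambda$ of $n$ complex numbers. Put

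$$\mathcal R_{\rm freq}(\hat G;\delta)=\mathbb P\big(|\hat G(\zeta)/G(\zeta)-1|\le\delta\big),\qquad \mathcal R_{\rm pole}(\hat\Lambda;\delta)=\tfrac1n\,\mathbb E\,\#\{i:\operatorname{dist}(\lambda_i,\hat\Lambda)\le\delta\}.$$

## 3. The uniform stable prior in high dimension

We need three properties of the prior in Assumption 2.1. The first says that $\log a$ varies little over distances of order $1/n$. Write $D_sf(z)=f(z)-f(e^{-s/n}z)$.

**Lemma 3.1 (Regularity and gain).**

1. For $s\ge1$, $\ \mathbb E\|D_s\log a\|^2\le C(1+\log s)^2$.
2. $|G(\zeta)|=\sqrt n\,\exp\big(O_{\mathbb P}(\sqrt{\log n})\big)$.

The second says that most poles lie within $O(1/n)$ of the circle, so $1/n$ is their natural scale.

**Lemma 3.2 (Few strongly damped poles).** For $0<\delta<1$, $\ \mathbb E\,\#\{i:|\lambda_i|\le1-\delta\}\le C/\delta$.

The third says that the Markov parameters are spread out in $\mathbb R^{2n}$.

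**Lemma 3.3 (Entropy of the Markov parameters).** The entropy $h(g_0,\dots,g_{2n-1})$ is finite and at least $-Cn$.

The proofs are in Appendix A. They use the known independence of the reflection coefficients [7, 10] and a martingale expansion familiar from circular ensembles [4]. Sinclair and Yattselev [18] determined the root statistics of this ensemble by Pfaffian methods; we prove directly the uniform bound that we need.

## 4. The identification threshold

**Theorem 4.1 (All or nothing at $T=2n$).** Let Assumption 2.1 hold and fix $\varepsilon\in(0,1)$.

**(a)** Suppose $T\ge(2+\varepsilon)n$. For all $n$, all $\sigma>0$ and all $M\ge e^4$, a posterior draw satisfies

$$\mathbb P\big(|G'(\zeta)-G(\zeta)|\ge M\sigma\big)\le\frac{C\log\log M}{\varepsilon\log M}.\tag{4.1}$$

If also $\sigma\le n^{1/2-c}$ for a fixed $c>0$, then there is a sequence $\delta_n\to0$ such that

$$\mathcal R_{\rm freq}(G';\delta_n)\to1,\qquad \mathcal R_{\rm pole}(\Lambda';\delta_n/n)\to1.$$

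**(b)** Suppose $T\le(2-\varepsilon)n$. For every sequence of estimators and every $\delta_n\to0$,

$$\mathcal R_{\rm freq}(\hat G;\delta_n)\to0,\qquad \mathcal R_{\rm pole}(\hat\Lambda;\delta_n/n)\to0.$$

This remains true for $\sigma=0$ and for any input, even one chosen adaptively from past outputs.

By Lemma 3.1, the condition on $\sigma$ asks that the noise be smaller than the typical gain by some power of $n$. Every fixed $\sigma$ qualifies. The proof, in Appendix B, rests on two deterministic results.

### 4.1. Stability above the threshold

**Proposition 4.2 (Two-circle inequality).** Let $G=b/a$ and $G'=b'/a'$ be any two stable systems of order $n$, and let $U$ be a nonzero polynomial. Let $T=\alpha n>2n$, $\sigma>0$, $s>0$, $r=e^{-s/n}$ and $d=\sigma^{-1}[(G-G')U]_T$. The fraction of the unit circle on which $|G-G'|\ge\sigma e^{\alpha s}$ is at most

$$\frac{\|D_{2s}\log(aa')\|+\langle\log^-|U|\rangle_r+\langle\log^+|U|\rangle+2\|d\|}{(\alpha-2)s}.$$

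The idea is to move from the unit circle to radius $r$. Agreement of $T$ outputs shrinks $G-G'$ by a factor $r^T$, while a numerator of degree below $2n$ can shrink only by $r^{2n}$. Measuring the error outside a small exceptional set follows the theory of Padé approximation [13].

### 4.2. Uncertainty below the threshold

**Lemma 4.3 (A density for Taylor coefficients).** For $N\ge1$ and $\gamma\in(0,1]$ there is a probability density $q$ on $\mathbb R^N$ with the following property. For every $f$ analytic on the closed disk with real coefficients,

$$-\log q([f]_N)\le N\Big((1+\gamma)\langle\log^+|f|\rangle-\tfrac12\log N+C_\gamma\Big).$$

By Gibbs' inequality, this bounds the entropy of $[f]_N$ when $f$ is random. We apply it to the difference of two systems that fit the same data. Because the factor $1+\gamma$ is arbitrarily close to one, Lemma 3.3 forces the two systems to differ at nearly all frequencies.

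### 4.3. Comparison with independent eigenvalues

The polar prior of [3] draws $n/2$ poles independently and uniformly from the upper half-disk and adds their conjugates. The spacing of these poles is of order $n^{-1/2}$.

**Proposition 4.4 (Polar prior).** Let $n$ be even, and replace the law of $a$ in Assumption 2.1 by the polar prior. If $T/\sigma^2\le e^{\sqrt n}$, then $\mathcal R_{\rm pole}(\hat\Lambda;\delta_n/\sqrt n)\to0$ for every sequence of estimators and every $\delta_n\to0$.

Thus two priors that both serve as weakly informative choices in [3] have very different data requirements in high dimension.

## 5. Posterior asymptotics in growing dimension

For a perturbation $\xi=(\delta a,\delta b)$ of $\theta$, put $P_\xi=a\,\delta b-b\,\delta a$. The Jacobian of the noise-free output and the Fisher information are

$$J(\theta)\xi=[P_\xi u/a^2]_T,\qquad I_T(\theta)=\sigma^{-2}J(\theta)^\top J(\theta).$$

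**Lemma 5.1 (Polynomial conditioning).** Let Assumption 2.1 hold, fix $\varepsilon\in(0,1)$, and let $T\ge(2+\varepsilon)n$. With probability tending to one:

1. $\|a\|\le n^2$, $\|b\|\le n$, $\max_i|\lambda_i|\le1-n^{-3}$, and $|(1/a)_k|\le n(1-n^{-3})^k$ for all $k$;
2. $\|P_\xi\|\ge n^{-C}\|\xi\|$ for all $\xi$;
3. $\|[Pu]_T\|\ge n^{-C_\varepsilon}\sqrt T\,\|P\|$ for all polynomials $P$ of degree below $2n$.

We use an instrumental-variable estimate [19] followed by one scoring step [22]. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the span of the vectors $[z^ku]_T$ with $0\le k<\min(T,n^4)$. Define

$$\tilde\theta\in\operatorname*{arg\,min}_{(\tilde a,\tilde b)\in\mathbb R^{2n}}\big\|\Pi[\tilde ay-\tilde bu]_T\big\|,\qquad \hat\theta=\tilde\theta+J(\tilde\theta)^+\big(y-[\tilde Gu]_T\big),$$

where $\tilde a(0)=1$, $\tilde G=\tilde b/\tilde a$, and $^+$ is the pseudoinverse. Both steps are linear least-squares problems and take $T\cdot\operatorname{poly}(n)$ arithmetic operations.

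**Theorem 5.2 (Bernstein–von Mises).** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds. Under Assumption 2.1, if $T\ge(2+\varepsilon)n$ and $T/\sigma^2\ge n^{C_\varepsilon}$, then

$$\big\|p(\cdot\mid u,y)-\mathcal N\big(\hat\theta,I_T(\tilde\theta)^{-1}\big)\big\|_{\rm TV}\xrightarrow{\ \mathbb P\ }0,\qquad \big\|I_T(\theta)^{1/2}(\hat\theta-\theta)-Z\big\|\xrightarrow{\ \mathbb P\ }0,$$

where $Z$ is standard Gaussian in $\mathbb R^{2n}$ conditionally on $(\theta,u)$. Moreover, $\|\hat\theta-\theta\|\le n^{C_\varepsilon/4}\sigma/\sqrt T$ with probability tending to one.

The proofs are in Appendix C.

**Remark 5.3.** At a fixed noise level, polynomially many samples suffice. When $\sigma$ is a sufficiently small power of $1/n$, $(2+\varepsilon)n$ samples suffice. The constant $2$ is optimal because $I_T$ has rank at most $T$. By Markov's inequality, the conclusions hold uniformly over fixed $\theta$ in sets whose prior probability tends to one. General high-dimensional BvM theorems such as [11] require control of the curvature of the likelihood, which here comes from Lemma 5.1.

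## 6. Conclusions and future work

**Summary of contributions.** For the model (1.1) under the uniform stable prior, one output sample per canonical parameter is asymptotically necessary for recovering most poles. It is also sufficient when $\sigma\le n^{1/2-c}$. Exponentially ill-conditioned systems have vanishing probability under this prior.

**Limitations.** We assume one input, one output, a known order, a zero initial state and no process noise. Theorem 4.1 controls most frequencies and most poles, and its estimator is a posterior draw. Recovery of every parameter, and an efficient algorithm, are proved only under the stronger condition of Theorem 5.2, whose exponent we have not optimized.

**Extensions and future work.** With $m$ inputs and $p$ outputs, counting parameters suggests a threshold at $T=n(m+p)/p$. We have not proved this. The behavior in the window $T=2n+o(n)$ is also open.

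## References

1. A. Bakshi, A. Liu, A. Moitra and M. Yau, *A new approach to learning linear dynamical systems*, STOC, 2023.
2. N. Boullé, D. Halikias, S. E. Otto and A. Townsend, *A zero-one law for one-shot system identification*, arXiv:2607.15832.
3. A. Bryutkin, M. E. Levine, I. Urteaga and Y. Marzouk, *Canonical Bayesian linear system identification*, arXiv:2507.11535.
4. R. Chhaibi, T. Madaule and J. Najnudel, *On the maximum of the CβE field*, Duke Math. J. 167 (2018).
5. R. Chhaibi, J. Najnudel and A. Nikeghbali, *The circular unitary ensemble and the Riemann zeta function: the microscopic landscape and a new approach to ratios*, Invent. Math. 207 (2017).
6. D. L. Donoho, *Superresolution via sparsity constraints*, SIAM J. Math. Anal. 23 (1992).
7. A. T. Fam, *The volume of the coefficient space stability domain of monic polynomials*, IEEE ISCAS, 1989.
8. M. Hardt, T. Ma and B. Recht, *Gradient descent learns linear dynamical systems*, JMLR 19 (2018).
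9. B. L. Ho and R. E. Kalman, *Effective construction of linear state-variable models from input/output functions*, Regelungstechnik 14 (1966).
10. M. C. Jones, *Randomly choosing parameters from the stationarity and invertibility region of autoregressive-moving average models*, Appl. Statist. 36 (1987).
11. A. Katsevich, *Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound*, arXiv:2308.06899.
12. A. Moitra, *Super-resolution, extremal functions and the condition number of Vandermonde matrices*, STOC, 2015.
13. J. Nuttall, *The convergence of Padé approximants of meromorphic functions*, J. Math. Anal. Appl. 31 (1970).
14. S. Oymak and N. Ozay, *Non-asymptotic identification of LTI systems from a single trajectory*, ACC, 2019.
15. G. Reeves, J. Xu and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, COLT, 2019.
16. T. Sarkar, A. Rakhlin and M. A. Dahleh, *Finite time LTI system identification*, JMLR 22 (2021).
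17. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.
18. C. D. Sinclair and M. L. Yattselev, *Root statistics of random polynomials with bounded Mahler measure*, Adv. Math. 272 (2015).
19. T. Söderström and P. Stoica, *System Identification*, Prentice Hall, 1989.
20. S. Sun, J. Li and Y. Mo, *Finite sample analysis of MIMO systems identification*, arXiv:2310.11790.
21. A. Tsiamis and G. J. Pappas, *Linear systems can be hard to learn*, CDC, 2021.
22. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
23. V. Vlačić, C. Aubel and H. Bölcskei, *Beurling-type density criteria for system identification*, arXiv:2101.09341.
24. Y. Wu and S. Verdú, *Optimal phase transitions in compressed sensing*, IEEE Trans. Inform. Theory 58 (2012).

## Appendix A. Proofs for Section 3

We use the following classical facts [17, Ch. 1]. The Levinson recursion

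$$a^{(0)}=1,\qquad a^{(k)}=a^{(k-1)}+\kappa_kz\,a^{(k-1)*},\qquad a^{(k)*}=z\,a^{(k-1)*}+\kappa_ka^{(k-1)}$$

is a bijection from $(-1,1)^n$ onto $\mathcal S_n$. The function $\varphi_k=z\,a^{(k-1)*}/a^{(k-1)}$ is a Blaschke product of degree $k$. Also $\|1/a\|^2=\prod_k(1-\kappa_k^2)^{-1}$.

Step $k$ multiplies the existing coefficients by $I+\kappa_kF$, where $F$ reverses their order. Its Jacobian is therefore $(1+\kappa_k)^{\lfloor k/2\rfloor}(1-\kappa_k)^{\lfloor(k-1)/2\rfloor}$. Under the prior, the $\kappa_k$ are independent with densities proportional to these Jacobians, and each $a^{(k)}$ is uniform on $\mathcal S_k$. Beta integrals give

$$(\mathbb E\kappa_k,\mathbb E\kappa_k^2)=\begin{cases}(0,\frac1{k+2})&k\text{ odd},\\(\frac1{k+1},\frac1{k+1})&k\text{ even},\end{cases}\qquad \mathbb E\frac{\kappa_k^4}{\sqrt{1-\kappa_k^2}}\le\frac C{k^2},\qquad \frac{V_k}{V_{k-1}}\asymp k^{-1/2}.\tag{A.1}$$

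### A.1. Proof of Lemma 3.1

(1) Let $f$ be analytic on the closed disk with $f(0)=0$. Since $\varphi_k$ is inner and vanishes at $0$, we have $\|f\circ\varphi_k\|=\|f\|$. Since it covers the disk $k$ times, the area formula gives $\sum_jj|(f\circ\varphi_k)_j|^2=k\sum_jj|f_j|^2$. Using $(1-e^{-x})^2\le\min(1,x)$, we obtain

$$\|D_s(f\circ\varphi_k)\|^2\le\omega_k^2\sum_jj|f_j|^2,\qquad\omega_k=\min\big(1,\sqrt{ks/n}\big).$$

Decompose

$$\log a=\sum_k(\kappa_k-\mathbb E\kappa_k)\varphi_k+\sum_k(\mathbb E\kappa_k)\varphi_k+\sum_k\big(\log(1+\kappa_k\varphi_k)-\kappa_k\varphi_k\big)$$

and apply $D_s$. The first sum is a martingale with mean square norm at most $\sum\omega_k^2/k$. By (A.1), the $k$th term of each other sum has root mean square norm at most $C\omega_k/k$. The claim follows from $\sum_{k\le n}\omega_k/k\le3+\log s$.

(2) Fix $z$ on the circle. Since $\sum_k|\kappa_k|^3<\infty$ almost surely,

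$$\log a(z)=\sum_{k\le n}\big(\kappa_k\varphi_k-\tfrac12\kappa_k^2\varphi_k^2\big)+O_{\mathbb P}(1).$$

Centering $\kappa_k$ and $\kappa_k^2$ produces martingales of variance $O(\log n)$. By (A.1), what remains is, up to $O(1)$, a combination of sums $\sum_j\psi_j/j$ with $\psi_j=\varphi_{2j}$ or $\psi_j=\varphi_j^2$.

The recursion $\varphi_{k+1}=z(\varphi_k+\kappa_k)/(1+\kappa_k\varphi_k)$ gives $|\varphi_{k+1}-z\varphi_k|\le4|\kappa_k|$. In both cases, therefore, $\mathbb E|\psi_{j+1}-z^2\psi_j|\le Cj^{-1/2}$. Hence

$$(1-z^2)\sum_j\frac{\psi_j}j=\sum_j\frac{\psi_j-\psi_{j+1}}j+\sum_j\frac{\psi_{j+1}-z^2\psi_j}j$$

is bounded in $L^1$, where the first sum is handled by summation by parts. Thus $\log|a(\zeta)|=O_{\mathbb P}(\sqrt{\log n})$.

We will repeatedly use one fact about Gaussians. If $X$ is a complex linear combination of real standard Gaussians, its real or imaginary part has variance at least $\frac12\mathbb E|X|^2$. So for $\bar X=X/(\mathbb E|X|^2)^{1/2}$,

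$$\mathbb P(|\bar X|\le t)\le Ct,\qquad \mathbb E\big|\log|\bar X|\big|\le C.\tag{A.2}$$

Taking $X=b(\zeta)$ completes the proof. ∎

### A.2. Proof of Lemma 3.2

The Jacobian of the multiplication of two monic polynomials is their resultant. Factoring one real root, or one conjugate pair, out of $a^*$ gives, for $f\ge0$,

$$\begin{aligned}\mathbb E\sum_{\lambda_i\in\mathbb R}f(\lambda_i,q_i)&=\frac{V_{n-1}}{V_n}\int_{-1}^1\mathbb E\big[|q(x)|f(x,q)\big]\,dx,&&q=a^{(n-1)*},\\ \mathbb E\sum_{\operatorname{Im}\lambda_i>0}f(\lambda_i,q_i)&=\frac{V_{n-2}}{V_n}\int_{\mathbb D^+}4\operatorname{Im}z\;\mathbb E\big[|q(z)|^2f(z,q)\big]\,d^2z,&&q=a^{(n-2)*}.\end{aligned}\tag{A.3}$$

Here $q_i$ is the remaining factor and $\mathbb D^+$ is the upper half-disk.

For $|z|\le1$, let $X_k(z)=\mathbb E|a^{(k)}(z)|^2$ and $Y_k(z)=\mathbb E|a^{(k)*}(z)|^2$. Then $Y_k\le X_k$, with equality on the circle. The recursion gives $X_k\le(1+2\mathbb E\kappa_k+\mathbb E\kappa_k^2)X_{k-1}$, so $X_k\le Ck^2$. It also gives

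$$X_k\le X_{k-1}+\tfrac3k\sqrt{X_{k-1}Y_{k-1}},\qquad Y_k\le|z|^2Y_{k-1}+\tfrac3kX_{k-1}.$$

Let $|z|=r<1$, $m=\lceil1/(1-r)\rceil$ and $\bar X_k=\max_{m\le j\le k}X_j$. Iterating the second inequality yields

$$Y_k\le\bar X_k\Big(e^{-(k-m)/m}+3\sum_{j=m+1}^k\frac{e^{-(k-j)/m}}j\Big)\le\frac{Cm}k\bar X_k.$$

The first then gives $\bar X_{k+1}\le(1+C\sqrt m\,k^{-3/2})\bar X_k$. The product of these factors over $k\ge m$ is bounded, so

$$Y_k(z)\le C\,\frac mk\,X_m(z)\qquad(k\ge m).\tag{A.4}$$

Next we show that

$$\langle|\operatorname{Im}z|\,X_m\rangle_r\le Cm.\tag{A.5}$$

Since $2|\operatorname{Im}z|\le|1-z^2|$, subharmonicity bounds the left side by $\langle|1-z^2|Y_m\rangle$. The polynomial $(1-z^2)a^{(m)*}(z)^2$ has degree $2m+2$. So for $1-\frac1{2m}\le\rho\le1$,

$$\langle|1-z^2|Y_m\rangle\le C\langle|1-z^2|Y_m\rangle_\rho\le C\langle|\operatorname{Im}z|\,Y_m\rangle_\rho+Cm.$$

The last step uses $|1-z^2|\le2|\operatorname{Im}z|+1/m$ and $Y_m\le Cm^2$. Formula (A.3) in degree $m+2$ with $f=1$ gives $\int_{|z|<1}|\operatorname{Im}z|\,Y_m\,d^2z\le C$, because there are at most $m+2$ roots. Averaging over $\rho$ proves (A.5).

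The lemma is trivial for $\delta<4/n$. Otherwise $m\le n-2$ whenever $r\le1-\delta$. By (A.3)–(A.5), the expected number of poles with modulus in $dr$ is at most $Cm^2\,dr$ for complex poles and $Cm^{3/2}\,dr$ for real ones. Integrating over $r\le1-\delta$ gives $C/\delta$. ∎

### A.3. Proof of Lemma 3.3

If two systems share $2n$ Markov parameters, then $ba'-b'a$ has degree below $2n$ and is divisible by $z^{2n}$, so it vanishes. Hence $\theta\mapsto[G]_{2n}$ is injective on the full-measure set of minimal systems.

The derivative of this map is $\xi\mapsto[P_\xi/a^2]_{2n}$. Multiplication by $1/a^2$ is unipotent, and $\xi\mapsto P_\xi$ is a Sylvester map with determinant $\pm\prod_ib^*(\lambda_i)$. Thus

$$h([G]_{2n})=\log V_n+h(b)+\mathbb E\sum_i\log|b^*(\lambda_i)|.$$

By (A.1), $\log V_n=-\frac n2\log n+O(n)$. By (A.2), for $|\lambda|<1$,

$$\tfrac12\log n\ \ge\ \mathbb E\log|b^*(\lambda)|\ \ge\ \tfrac12\log n-\tfrac12\log^+\!\big(n(1-|\lambda|)\big)-C.$$

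Lemma 3.2 gives $\mathbb E\sum_i\log^+(n(1-|\lambda_i|))\le\int_{1/n}^1C\delta^{-2}\,d\delta\le Cn$. The terms of order $n\log n$ cancel. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 4.2

Write $\Delta=(G-G')/\sigma=P/Q$, where $Q=aa'$ and $\deg P<2n$. Put $F(t)=\langle(\log|\Delta|-t)_+\rangle$.

The function $f(z)=z^{-2n}P(z)/Q(r^2/z)$ is analytic on $|z|\ge r$, including at infinity. So the mean of $(\log|f|-2s)_+$ over $|z|=1$ is at most its mean over $|z|=r$. Since $Q$ is real, $|f|=e^{2s}|\Delta|$ on $|z|=r$, and $|f|=|\Delta|\,|Q(z)/Q(r^2z)|$ on $|z|=1$. Hence

$$F(2s)\le\langle\log^+|\Delta|\rangle_r+\|D_{2s}\log Q\|.\tag{B.1}$$

Now write $\Delta U=d+z^TR$, with $R$ analytic on the closed disk. The function $\phi=\log^+(|d|+e^{-\alpha s}|R|)$ is subharmonic, and it dominates $\log^+|\Delta U|$ on $|z|=r$. On the unit circle $|R|\le|\Delta U|+|d|$, so there

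$$\phi\le\log(1+2|d|)+(\log|\Delta|-\alpha s)_++\log^+|U|.$$

Since $\langle\phi\rangle_r\le\langle\phi\rangle$, we get

$$\langle\log^+|\Delta|\rangle_r\le F(\alpha s)+\langle\log^-|U|\rangle_r+\langle\log^+|U|\rangle+2\|d\|.\tag{B.2}$$

Finally, $F(2s)-F(\alpha s)$ is at least $(\alpha-2)s$ times the measure of $\{|\Delta|\ge e^{\alpha s}\}$. Combining this with (B.1) and (B.2) proves the claim. ∎

### B.2. Proof of Lemma 4.3

Choose an integer $L$ with $e^{\pi/L}\le1+\gamma/2$. Put $K=LN$ and $r=e^{-1/N}$. Cut the upper half-circle into $K$ equal arcs, and let $I_j$ be the union of the $j$th arc and its mirror image.

For $\nu\in\mathbb Z_{\ge0}^K$, let $\psi_\nu$ be the outer function with modulus $e^{-(1+\gamma/2)\nu_j}$ on $I_j$ that is positive at $0$. It has real coefficients, and $\psi_\nu(0)=e^{-(1+\gamma/2)|\nu|/K}$, where $|\nu|=\sum\nu_j$. Multiplication by $\psi_\nu$ is triangular. So the ellipsoid $E_\nu=\{x\in\mathbb R^N:\|[x\psi_\nu]_N\|\le e\}$ has volume at most $\psi_\nu(0)^{-N}(C/\sqrt N)^N$.

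Let $q$ be the mixture of the uniform densities on the $E_\nu$, with weights $(1-e^{-\beta})^Ke^{-\beta|\nu|}$ and $\beta=\gamma/(2L)$.

Given $f$, let $\nu_j$ be the mean of $\log^+|f|$ over $I_j$, rounded up. Then $|\nu|/K\le\langle\log^+|f|\rangle+1$. The logarithm of the Poisson kernel at radius $r$ has angular derivative at most $2r/(1-r^2)\le N$. The kernel therefore varies by a factor at most $1+\gamma/2$ on each arc.

The Poisson bound for $\log|f|$ now gives $|f\psi_\nu|\le1$ on $|z|=r$. By Parseval's identity, $[f]_N\in E_\nu$. Keeping only this component of the mixture proves the bound. ∎

### B.3. Proof of Theorem 4.1: frequency response

**Part (a).** Let $T_0=\lceil(2+\varepsilon)n\rceil$, so that $\alpha=T_0/n\in[2+\varepsilon,4]$. Let $U=[u]_{T_0}/\sqrt{T_0}$ and $s=\frac14\log M\ge1$. We apply Proposition 4.2 with length $T_0$ and bound the expectation of each term.

- By (2.1), $v'=(y-[G'u]_T)/\sigma$ is standard Gaussian. So $d=[v'-v]_{T_0}/\sqrt{T_0}$ has $\mathbb E\|d\|\le2$.
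- Both $a$ and $a'$ have the prior law. Lemma 3.1 gives $\mathbb E\|D_{2s}\log(aa')\|\le C(1+\log s)$.
- We have $\mathbb E|U|^2=1$ on the unit circle and $\mathbb E|U|^2\ge1/(Cs)$ on $|z|=r$. By (A.2), the two input terms have expectation at most $C(1+\log s)$.

This proves (4.1). If $\sigma\le n^{1/2-c}$, then (4.1) and Lemma 3.1(2) give

$$G'(\zeta)/G(\zeta)\to1\quad\text{in probability}.\tag{B.3}$$

**Part (b).** Let $N=\lfloor\varepsilon n\rfloor$ and $T_1=2n-N\ge T$. Split $[G]_{2n}$ into its first $T_1$ entries $g^-$ and its last $N$ entries $g^+$. For any input strategy, the data are a function of $g^-$ and of randomness independent of $\theta$.

*Step 1: side information.* Write $\log a=\sum c_kz^k$. For $k\le n$, round $c_k$ to the nearest multiple $\hat c_k$ of $n^{-1/2}$, and put $\hat a=\exp\sum_{k\le n}\hat c_kz^k$. Lemma 3.1 with $s=1$ gives $\mathbb E\|\log a-\log\hat a\|^2\le C$. Since $\hat aG=(\hat a/a)b$, it follows that

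$$\mathbb E\log^+\!\big(|\hat aG|(\zeta)/\sqrt n\big)\le C.\tag{B.4}$$

The block $2^{-j-1}n<k\le2^{-j}n$ has at most $2^{-j}n$ indices. Lemma 3.1 with $s=2^{j+1}$ bounds the sum of $\mathbb Ec_k^2$ over this block by $C(1+j)^2$. An integer variable $X$ has entropy at most $C+\log(1+\mathbb EX^2)$. By concavity, the block contributes at most $C2^{-j}(1+j)n$ to the entropy of $\hat a$. Thus $H(\hat a)\le Cn$.

Let $\mathcal D=(g^-,\hat a)$. **In the proof of part (b), here and in B.4, $\theta'$ denotes a conditionally independent copy of $\theta$ given $\mathcal D$.** In particular, $(\theta',\hat a)$ has the same law as $(\theta,\hat a)$.

*Step 2: the unobserved entropy.* Apply Lemma 4.3 to $\hat aG/\sqrt n$, with length $T_1$ and $\gamma=1$. Multiplication by $\hat a$ is unipotent, so Gibbs' inequality and (B.4) give $h(g^-\mid\hat a)\le Cn$. By Lemma 3.3 and the chain rule,

$$h(g^+\mid\mathcal D)\ge h([G]_{2n})-H(\hat a)-h(g^-\mid\hat a)\ge-Cn.\tag{B.5}$$

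*Step 3: the two copies differ.* Fix $\eta\in(0,1)$ and put

$$f=\frac{z^{-T_1}\hat a\,(G-G')}{\eta\sqrt n},\qquad W=\frac{|\hat a\,(G-G')|(\zeta)}{\sqrt n}.$$

The function $f$ is analytic on the closed disk because the two copies share $g^-$. Given $(\mathcal D,\theta')$, the vector $[f]_N$ is an affine image of $g^+$ with determinant $(\eta\sqrt n)^{-N}$. Lemma 4.3 therefore gives

$$h(g^+\mid\mathcal D)=h(g^+\mid\mathcal D,\theta')\le N\Big(\log\eta+(1+\gamma)\,\mathbb E\log^+\frac W\eta+\tfrac12\log\frac nN+C_\gamma\Big).$$

We have $\log^+(W/\eta)\le\log(1/\eta)\mathbf 1_{W>\eta}+\log^+W$, and $\mathbb E\log^+W\le C$ by (B.4). Comparing with (B.5), we find for large $n$ that

$$\mathbb P(W>\eta)\ge\frac1{1+\gamma}-\frac{C_{\gamma,\varepsilon}}{\log(1/\eta)}.$$

Let $\eta\to0$ and then $\gamma\to0$. Since $|\hat aG|(\zeta)/\sqrt n$ is bounded in probability by (B.4),

$$\lim_{\eta\to0}\limsup_n\mathbb P\big(|G'(\zeta)/G(\zeta)-1|\le\eta\big)=0.\tag{B.6}$$

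*Step 4: estimators.* Given $\mathcal D$, $\zeta$ and the independent randomness, the estimate is fixed and $\theta,\theta'$ are i.i.d. By Jensen's inequality, $\hat G(\zeta)$ is $\delta_n$-accurate for both copies with probability at least $\mathcal R_{\rm freq}(\hat G;\delta_n)^2$. On that event $|G'(\zeta)/G(\zeta)-1|\le2\delta_n/(1-\delta_n)$. By (B.6), this probability tends to zero. ∎

### B.4. Proof of Theorem 4.1: poles

We pass to random entire functions at scale $1/n$, as in [5]. Define

$$\mathsf A_n(w)=a(\zeta e^{w/n})/a(\zeta),\qquad\mathsf B_n(w)=b(\zeta e^{w/n})/\sqrt n.$$

Fix $K\ge1$. Call a pole *shallow* if $|\lambda|\ge e^{-K/n}$. By Lemma 3.2, the expected fraction of other poles is at most $C/K$.

Call a shallow pole *seen* if $|\arg(\lambda\zeta)|\le1/n$. Given $\theta$, each shallow pole is seen with probability $1/(\pi n)$. Through $\lambda=e^{-w/n}/\zeta$, the seen poles correspond to the zeros of $\mathsf A_n$ in the box $\Omega=[0,K]+i[-1,1]$. Let $Z_n$ be their number.

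**Lemma B.1.** The pairs $(\mathsf A_n,\mathsf B_n)$ are tight for locally uniform convergence. Almost surely, any limit has $\mathsf A(0)=1$ and $\mathsf B(0)\ne0$, and $\mathsf A,\mathsf B$ have no common zero. Also $\mathbb EZ_n^2\le C_K$.

*Proof.* Put $\beta_i=\lambda_i\zeta/(1-\lambda_i\zeta)$ and $x=e^{w/n}-1$. Then

$$\log|\mathsf A_n(w)|=\sum_i\log|1-x\beta_i|\le|x|\Big|\sum_i\beta_i\Big|+\tfrac12|x|^2\sum_i|\beta_i|^2.$$

The function

$$\Phi(z)=\frac1n\sum_i\frac{1+\lambda_iz}{1-\lambda_iz}=1-\frac2n\sum_kkc_kz^k$$

has positive real part on the disk. Hence $\langle|\Phi|^{1/2}\rangle\le\sqrt2\,\langle\operatorname{Re}\Phi^{1/2}\rangle=\sqrt2$, and $\sum\beta_i=O_{\mathbb P}(n)$.

The event that some $|\arg(\lambda_i\zeta)|\le\tau/n$ has probability at most $\tau$. On its complement, $\sum|\beta_i|^2$ has integral at most $Cn^2/\tau$. So $\sum|\beta_i|^2=O_{\mathbb P}(n^2)$, and $\mathsf A_n$ is tight by Montel's theorem.

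Given $(a,\zeta)$, the second moment of $\mathsf B_n(w)$ lies between $e^{-2|w|}$ and $e^{2|w|}$. This gives tightness of $\mathsf B_n$ and, by (A.2), $\mathsf B(0)\ne0$.

The number of zeros of $\mathsf A_n$ in a fixed disk is tight by Jensen's formula. By (A.2) and a union bound, the minimum of $|\mathsf B_n|$ over these zeros is bounded away from zero in probability. Hurwitz's theorem then excludes common zeros in the limit.

Finally, each seen pole contributes at least $1/C_K$ to $\operatorname{Re}\Phi(e^{-1/n}\zeta)$, and the other poles contribute positively. Since $te^{-t}\le1-e^{-t}$, Parseval's identity gives $\mathbb EZ_n^2\le C_K(1+4\,\mathbb E\|D_1\log a\|^2)\le C_K$. ∎

By Cauchy–Schwarz, any set $\mathcal X$ of shallow poles determined by $(\theta,\theta')$ satisfies

$$\mathbb E|\mathcal X|/n\le C_K\,\mathbb P(\text{some pole of }\mathcal X\text{ is seen})^{1/2}.\tag{B.7}$$

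In both parts of the theorem $\theta'$ has the prior law, so Lemma B.1 applies to it too. Let $(p_n,p_n')=(a(\zeta),a'(\zeta))/(|a(\zeta)|+|a'(\zeta)|)$, and put

$$\mathsf H_n=p_n'\mathsf B_n\mathsf A_n'-p_n\mathsf B_n'\mathsf A_n=p_n'\mathsf B_n\mathsf A_n'\cdot(1-G'/G)(\zeta e^{w/n}).$$

This is a constant multiple of $(ba'-b'a)(\zeta e^{w/n})$. By passing to subsequences and using Skorokhod's representation, we may assume that $(\mathsf A_n,\mathsf B_n,\mathsf A_n',\mathsf B_n',p_n,p_n')$ converges almost surely. If the limit satisfies $\mathsf H(0)=0$, then $p$ and $p'$ are both nonzero, because $|p|+|p'|=1$ and $\mathsf B(0)\mathsf B'(0)\neq0$.

**Part (a).** For real $t$, the point $\zeta e^{it/n}$ is uniform on the circle. So (B.3) gives $\mathsf H(it)=0$ for all rational $t$, and $\mathsf H\equiv0$. Since $p'\ne0$ and $\mathsf A,\mathsf B$ have no common zero, every zero of $\mathsf A$ is a zero of $\mathsf A'$.

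Fix $\delta>0$. By Hurwitz's theorem, with probability tending to one, every zero of $\mathsf A_n$ in $\Omega$ lies within $\delta$ of a zero of $\mathsf A_n'$. The corresponding poles are within $\delta/n$ of each other.

Applying (B.7) to the shallow poles farther than $\delta/n$ from $\Lambda'$ gives $\liminf\mathcal R_{\rm pole}(\Lambda';\delta/n)\ge1-C/K$. Let $K\to\infty$. Together with (B.3), a diagonal argument supplies $\delta_n$.

**Part (b).** If $\mathsf H(0)=0$, then $G'(\zeta)/G(\zeta)\to1$. By (B.6) this has probability zero, so $\mathsf H\not\equiv0$ almost surely.

The polynomial $ba'-b'a$ has degree below $2n$ and is divisible by $z^{T_1}$. Unless it vanishes identically, it has fewer than $N\le\varepsilon n$ nonzero roots. Thus the probability that $\mathsf H_n\not\equiv0$ has a zero with $|\operatorname{Im}w|<2$ is at most $\varepsilon$. By Hurwitz's theorem and Fatou's lemma, $\mathsf H$ has a zero in $\Omega$ with probability at most $\varepsilon$.

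Let $\mathcal X$ be the set of shallow poles of $\theta$ within $2\delta_n/n$ of $\Lambda'$. If a pole of $\mathcal X$ is seen, then $\mathsf A_n$ has a zero in $\Omega$ within $C\delta_n$ of a zero of $\mathsf A_n'$. If this happens infinitely often, then $\mathsf A$ and $\mathsf A'$ have a common zero in $\Omega$, which is a zero of $\mathsf H$. By (B.7),

$$\limsup_n\mathbb E|\mathcal X|/n\le C_K\sqrt\varepsilon.$$

To pass to estimators, tile the plane by squares $Q$ of side $\delta_n/n$, where we may assume $\delta_n>0$. Let $n_Q$ count the shallow poles of $\theta$ in $Q$, and put $\pi_Q=\mathbb P(n_Q\ge1\mid\mathcal D)$. Conditional independence gives $\mathbb E\sum_Qn_Q\pi_Q\le\mathbb E|\mathcal X|$. For large $n$, the shallow poles in one square are all seen together with probability at least $1/(2\pi n)$. Hence $\mathbb E\sum_Qn_Q^2\le2\pi n\,\mathbb EZ_n^2\le C_Kn$.

The $\delta_n/n$-neighborhood of $\hat\Lambda$ meets at most $9n$ squares. These squares are determined by $\mathcal D$ and independent randomness. Split them according to whether $\pi_Q>\tau$.

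- Those with $\pi_Q>\tau$ contain at most $\mathbb E|\mathcal X|/\tau$ shallow poles in expectation.
- Of the others, at most $9n\tau$ are occupied in expectation. By Cauchy–Schwarz, they contain at most $C_Kn\sqrt\tau$ shallow poles in expectation.

Therefore

$$\limsup_n\mathcal R_{\rm pole}(\hat\Lambda;\delta_n/n)\le C/K+C_K\big(\sqrt\varepsilon/\tau+\sqrt\tau\big).$$

The hypothesis $T\le(2-\varepsilon)n$ remains true when $\varepsilon$ is decreased. Let $\varepsilon\to0$, then $\tau\to0$, then $K\to\infty$. ∎

### B.5. Proof of Proposition 4.4

The power sums $s_k=\sum_i\lambda_i^k$ have mean zero and variance at most $2n/(k+1)$. Since $\log a=-\sum s_kz^k/k$, we get $\mathbb E\|\log a\|_1\le C\sqrt n$. So $\|1/a\|_1\le e^{M\sqrt n}$ with probability at least $1-C/M$.

Fix $\rho<1$ and factor $a=a_{\rm in}a_{\rm out}$, where $a_{\rm in}$ carries the poles with $|\lambda|\le\rho$. Let $\ell=\lceil M_1\sqrt n\rceil$. Round the first $\ell$ power sums of these inner poles to multiples of $\rho^\ell$, and call the result the *label*. It takes at most $(2n\rho^{-\ell}+3)^\ell=e^{O(n)}$ values.

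Form $G^\circ$ from $G$ by using the rounded sums in $\log a_{\rm in}$ and dropping the later ones. This changes $\log a$ by $O(n\rho^\ell)$ in $\ell^1$. On the event above,

$$\|G-G^\circ\|_1\le\|b\|_1e^{M\sqrt n}\,O(n\rho^\ell).$$

Choose $M_1$ large in terms of $M$ and $\rho$. Since $T/\sigma^2\le e^{\sqrt n}$, replacing $y$ by $[G^\circ u]_T+\sigma v$ then changes the law of $(\theta,u,y)$ by at most $C/M+o(1)$ in total variation.

In the modified experiment, condition on $(a_{\rm out},b,u,v)$ and on the estimator's randomness. The inner conjugate pairs remain independent and uniform, and $\hat\Lambda$ depends only on the label.

For any one of the possible lists, an inner pair comes within $\delta_n/\sqrt n$ of the list with probability at most $C\delta_n^2/\rho^2$. The probability that at least $\tau n$ pairs do so is at most $2^n(C\delta_n^2/\rho^2)^{\tau n}$. This still tends to zero after a union bound over the $e^{O(n)}$ labels.

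The expected fraction of outer poles is $1-\rho^2$. Thus $\limsup\mathcal R_{\rm pole}\le2\tau+1-\rho^2+C/M$, which can be made arbitrarily small. ∎

## Appendix C. Proofs for Section 5

In this appendix, bounds on random quantities hold with probability tending to one.

### C.1. Proof of Lemma 5.1

(1) We have $\mathbb E\|a\|^2\le Cn^2$ by A.2, and $\mathbb E\|b\|^2=n$. By (A.1), $-\sum_k\log(1-\kappa_k^2)=\log n+O_{\mathbb P}(1)$, so $\|1/a\|\le n$.

Let $\rho=1-n^{-3}$. The linear map $a(z)\mapsto a(\rho z)$ sends $\mathcal S_n$ onto a subset of relative volume $\rho^{n(n+1)/2}\to1$. The laws of $a(z)$ and $a(\rho z)$ are therefore $o(1)$ apart in total variation. This gives the bounds on the poles and on $(1/a)_k$.

(2) The constant term of $b^*$ is standard Gaussian, so a union bound gives $\min_i|b^*(\lambda_i)|\ge n^{-2}$.

Write $\partial$ for the derivative in $z$. In (A.3), $|\partial a^*(\lambda)|$ equals $|q(\lambda)|$ at a real root and $2\operatorname{Im}\lambda\,|q(\lambda)|$ at a complex one. Since $\mathbb E|q(\lambda)|\le Cn$, the expected number of roots with $|\partial a^*|\le t$ is at most $Cn^2t$. Thus $\min_i|\partial a^*(\lambda_i)|\ge n^{-3}$.

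Reversing $P_\xi$ in degree $2n-1$ gives $P_\xi^*=a^*\,\delta b^*-b^*\,\delta a^*$, where $\deg\delta a^*<n$. By Lagrange interpolation,

$$\delta a^*(z)=-\sum_i\frac{P_\xi^*(\lambda_i)}{b^*(\lambda_i)\,\partial a^*(\lambda_i)}\,\frac{a^*(z)}{z-\lambda_i}.$$

By (1), this is at most $n^C\|P_\xi\|$ on the circle. The same bound then holds for $\delta b=(P_\xi+b\,\delta a)/a$.

(3) Suppose $T>n^4$, and consider the Gram matrix of the vectors $[z^ku]_T/\sqrt T$, $k<2n$. Its entries have variance $O(1/T)$, and its mean is diagonal with entries $1-k/T$. It is therefore $o_{\mathbb P}(1)$ from the identity in Frobenius norm, which suffices.

Suppose $T\le n^4$. Truncate $u$ to its first $T_0=\lceil(2+\varepsilon)n\rceil$ entries, and write $Pu=d+z^{T_0}R$ with $d=[Pu]_{T_0}$. Then $\|R\|\le\|u\|_1\|P\|\le4n\|P\|$.

Let $s=(5/\varepsilon)\log n$, and take $2n$ equally spaced points on $|z|=e^{-s/n}$. By a union bound, $|u|\ge n^{-2}$ at all of them. By the discrete Parseval identity, $|P|\ge e^{-2s}\|P\|$ at one of them. At that point,

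$$n^{-2}e^{-2s}\|P\|\le2\sqrt n\,\big(\|d\|+4n\,e^{-(2+\varepsilon)s}\|P\|\big).$$

Since $e^{-\varepsilon s}=n^{-5}$, the last term can be absorbed. We get $\|d\|\ge n^{-3-10/\varepsilon}\|P\|$, and the claim follows from $\sqrt T\le n^2$. ∎

### C.2. Proof of Theorem 5.2

Put $S=T/\sigma^2$, $J=J(\theta)$ and $I=I_T(\theta)$. Exponents $C$ may now depend on $\varepsilon$. The constant $C_\varepsilon$ in the theorem is chosen last.

*Step 0: uniform bounds.* The norm $\|f\|_\star=\sum(k+1)|f_k|$ is submultiplicative. Since $\mathbb E\sum_k(v^\top[z^ku]_T)^2/(k+1)^2\le2T$, we have, simultaneously for all $f$,

$$\|[fu]_T\|\le2\sqrt T\,\|f\|_\star,\qquad|v^\top[fu]_T|\le n\sqrt T\,\|f\|_\star.\tag{C.1}$$

By Lemma 5.1(1), $a$, $b$ and $1/a$ have $\star$-norm at most $n^C$. A Neumann series shows that every parameter within $n^{-C}$ of $\theta$ is stable. On that ball, the first two derivatives of $G$ with respect to the parameter have $\star$-norm at most $n^C$.

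For $j=1,2$, multiplying $[P_\xi u/a^j]_T$ by $a^j$ and truncating gives $[P_\xi u]_T$. Lemma 5.1 therefore implies

$$\|[P_\xi u/a]_T\|\ge n^{-C}\sqrt T\,\|\xi\|,\qquad n^{-C}S\preceq I\preceq n^CS.\tag{C.2}$$

*Step 1: the initial estimate.* At the parameter $\theta+\xi$, the residual in the definition of $\tilde\theta$ is

$$-\Pi[P_\xi u/a]_T+\sigma\,\Pi[(a+\delta a)v]_T.$$

The coefficients of $P_\xi/a$ of index at least $n^4$ have $\ell^1$ norm at most $e^{-n/2}\|\xi\|$. The contribution of the other coefficients is fixed by $\Pi$. By (C.2), the first term has norm at least $n^{-C}\sqrt T\|\xi\|$.

The projection $\Pi$ is independent of $v$ and has rank at most $n^4$. So $\mathbb E\|\Pi[z^jv]_T\|^2\le n^4$ for each $j$, and the second term has norm at most $\sigma n^C(1+\|\xi\|)$, uniformly in $\xi$. Comparing the residuals at $\tilde\theta$ and at $\theta$ gives $\|\tilde\theta-\theta\|\le n^CS^{-1/2}$.

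*Step 2: posterior concentration.* The estimate $\tilde\theta$ is a function of the data. By (2.1), the same bound holds for $\|\tilde\theta-\theta'\|$. Let $R=n^{C_1}S^{-1/2}$ with $C_1$ large, and let $\mathcal B$ be the ball of radius $R$ about $\theta$. Then the posterior mass of $\mathcal B$ tends to one in probability.

*Step 3: quadratic expansion.* By Step 0, for $\|\xi\|\le R$ the log-likelihood ratio of $\theta+\xi$ to $\theta$ is

$$\sigma^{-1}v^\top J\xi-\tfrac12\xi^\top I\xi+O\big(n^C(\sqrt S\,R^2+SR^3)\big).$$

The error is $O(n^{C+3C_1}S^{-1/2})=o(1)$. The ball lies in the stable region, so the log prior density varies on it by $O(nR)=o(1)$.

Conditioned on $\mathcal B$, the posterior and $\mathcal N(\theta+\sigma J^+v,I^{-1})$ are therefore $o(1)$ apart in total variation. The vector $Z=I^{1/2}\sigma J^+v=(J^\top J)^{-1/2}J^\top v$ is standard Gaussian given $(\theta,u)$. By (C.2), this Gaussian law also gives $\mathcal B$ mass $1-o(1)$ when $C_1$ is large. So the conditioning can be removed.

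*Step 4: the computable Gaussian.* Let $\tilde J=J(\tilde\theta)$. Taylor's theorem gives

$$y-[\tilde Gu]_T=\sigma v-\tilde J(\tilde\theta-\theta)+O(n^C\sqrt T\,R^2).$$

By (C.1),

$$\|\tilde J^\top\tilde J-J^\top J\|\le n^CTR,\qquad\|(\tilde J-J)^\top v\|\le n^C\sqrt T\,R,\qquad\|J^\top v\|\le n^C\sqrt T.$$

Together with (C.2), these bounds give $\hat\theta=\theta+\sigma J^+v+O(n^CR^2)$. Consequently,

$$\|I^{1/2}(\hat\theta-\theta)-Z\|+\big\|I^{-1/2}I_T(\tilde\theta)I^{-1/2}-\mathrm{Id}\big\|_F\le n^{C+2C_1}S^{-1/2}\to0.$$

The Gaussian of Step 3 and $\mathcal N(\hat\theta,I_T(\tilde\theta)^{-1})$ thus have vanishing Kullback–Leibler divergence, and hence vanishing total variation distance. Finally, $\|\hat\theta-\theta\|\le n^CS^{-1/2}$ by (C.2). Taking $C_\varepsilon$ large enough completes the proof. ∎
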